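# A Spectral Threshold for Action-Limited Q-Learning in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many offline reinforcement learning methods restrict actions and leave states unrestricted. Imagination-Limited Q-learning (ILQ), for example, caps values by the best of $M$ behavior samples. We determine when a limit of this kind suffices under function approximation. We assume a known behavior policy and a finite class that contains the optimal action-value function under the limit. Neither Bellman completeness nor bounded concentrability is assumed.

First, for every stationary behavior process and every $p\ge2$, this function can be learned from trajectories at the regression rate $n^{-1/p}$ in $L^p$, uniformly over rewards, if and only if $\gamma\rho_p<1$. Here $\gamma$ is the discount factor and $\rho_p$ is the spectral radius of a nonlinear transition operator. When the condition fails, exact knowledge of the dynamics does not restore the rate.

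Second, we find the exact exponent of $1/\varepsilon$ in the minimax sample complexity of matching the best limited policy within $\varepsilon$, with initial states drawn from the data distribution. The worst case is over stationary processes in which a state-action pair and its successor have maximal correlation at most $\lambda$. For the best-of-$M$ limit, the complexity is polynomial in the horizon and $1/\varepsilon$ if $\lambda^2Me^{1/M-1}<1$. If $\lambda^2Me^{1/M-1}>1$, it is exponential in the horizon already for $\varepsilon$ of order $1-\gamma$.

## 1 Introduction

Offline reinforcement learning (RL) fits a value function on one distribution and then uses it on another. The data come from a behavior policy, whereas the return depends on the states that the learned policy visits. A small training error is useful only if it stays small after this shift.

There are two main responses.

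1. *Action limits.* Practical methods keep the actions at in-sample states close to the behavior policy [Fujimoto et al., 2019; Kumar et al., 2019; Ghasemipour et al., 2021; Lyu et al., 2022]. This is easy to enforce, but many small deviations can carry the agent to states that the data barely contain.
2. *Coverage assumptions.* Theory usually assumes bounded occupancy ratios (concentrability) and a function class closed under Bellman backups (completeness) [Munos, 2007; Chen and Jiang, 2019]. These assumptions remove the difficulty without saying when an action limit would remove it.

ILQ [Liu et al., 2025] takes the first route. It imagines one transition from each in-sample state and caps the resulting value by the largest value among $M$ sampled behavior actions. Its aim is that out-of-distribution (OOD) errors be of the same magnitude as in-distribution errors. Its analysis is tabular, and function approximation is left open. This suggests a general question. *When can the value function defined by such a ceiling be learned at the rate of ordinary regression, and how large may $M$ be?*

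The answer comes from a competition between two effects. Selecting among behavior actions concentrates the state distribution, and the dynamics spread it out again. The net effect is measured by the spectral radius $\rho_p$ of one nonlinear operator.

Throughout, the behavior policy is known, and the benchmark is the best policy obeying the limit, started from the data distribution. The statistical upper bounds assume a finite class containing that policy's action-value function. Our results are as follows.

- **A criterion for every stationary process (Theorem 3).** The $L^p$ regression rate is attainable from trajectories exactly when $\gamma\rho_p<1$. In particular, if a learner that knows the dynamics attains this rate for all pairs of rewards, so does a learner that has only a realizable class.
- **The minimax exponent (Theorem 4 and Corollary 1).** Over stationary processes with maximal correlation at most $\lambda$, the sample complexity is $\varepsilon^{-p^*+o(1)}$ for an explicit $p^*$. If the limit caps action probability ratios at $M$, then
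$$p^*=\max\Big\{2,\ \frac{\log(M\lambda^2)}{\log(1/\gamma)}\Big\}.$$
- **A threshold for the horizon (Corollary 1).** Over the same class, learning is polynomial if the limit allows less than $\log(1/\lambda^2)$ nats of KL divergence per step. It is exponential in the horizon if the limit allows more.

The upper bound in Theorem 4 also permits one-step imagined transitions. These results concern the limited value function and an estimator that enumerates the class. They are not guarantees for the neural implementation of ILQ.

## 2 Background

Consider a Markov decision process with standard Borel state and action spaces. A pair $x=(s,a)$ produces a reward $r\in[0,1]$ with mean $\bar r(x)$ and a next state $s'$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. All functions are bounded and measurable. Write
$$(Pg)(x)=\mathbb E[g(s')\mid x],\qquad (\pi f)(s)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a),\qquad P^\pi f=P(\pi f).$$

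### 2.1 Offline Reinforcement Learning

Let $\beta$ be the behavior policy, $\nu$ the distribution of in-sample states, and $\mu=\nu\otimes\beta$. Norms $\|\cdot\|_p$, means and standard deviations $\mathrm{sd}(\cdot)$ refer to $\nu$ for functions of states and to $\mu$ for functions of pairs. We write $p'=p/(p-1)$ and $J(\pi)=\mathbb E_\nu V^\pi$.

A *segment* of length $k$ is a trajectory $(x_0,r_0,x_1,\dots,r_{k-1},s_k)$ that starts with $x_0\sim\mu$ and follows $\beta$. The process is *stationary* if $s_1\sim\nu$. In that case $\|Pg\|_p\le\|g\|_p$ for all $p\ge1$. A stationary process has *maximal correlation* at most $\lambda$ if
$$\mathrm{sd}(Pg)\le\lambda\,\mathrm{sd}(g)\quad\text{for all }g.\tag{1}$$
Every stationary process satisfies (1) with $\lambda=1$.

## 3 Related Work

### 3.1 Model-free Offline RL

The expected best-of-$M$ backup is due to Ghasemipour et al. [2021]. Munos [2007] bounds $L^p$ error propagation through concentrability coefficients, and Kumar et al. [2019] restrict such coefficients to behavior-constrained policies. A. Liu [2026] studies how a reference policy covers the KL-regularized optimum.

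Realizability and concentrability do not suffice for efficient learning [Foster et al., 2022], and policy evaluation remains hard with trajectories [Jia et al., 2024]. Positive results without completeness use further structure, such as a bounded incompleteness factor [Zanette, 2023] or density-ratio information [van der Laan and Kallus, 2026; H. Liu et al., 2026].

The closest result is the BVFT tournament of Xie and Jiang [2021]. It learns from realizability alone with $\varepsilon^{-4}$ samples, provided that behavior probabilities are bounded below and every transition law has bounded density with respect to $\nu$. We borrow its pairwise comparison of candidates. Its setting corresponds to the endpoint $\lambda=0$ of Theorem 4. We know of no earlier necessary and sufficient condition or matching exponent for action-limited control.

Several of our tools are classical. Mixing improves the contraction of projected policy evaluation [Tsitsiklis and Van Roy, 1999], and Theorem 1 adapts this idea to control. Condition (6) below is a tail-norm bound from the spectral theory of Markov operators [Wu, 2000; Miclo, 2015]. Lemma 1 uses the level-set truncation of De Giorgi [1957]. The proof of Theorem 3 uses a Marcinkiewicz-type decomposition, and our multi-step residuals use per-decision importance weights [Precup et al., 2000].

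### 3.2 Model-based Offline RL

Model-based methods typically penalize uncertain rollouts [Yu et al., 2020] or plan against a set of plausible models [Uehara and Sun, 2022]. ILQ queries its model for one step at in-sample states only. Theorem 2 allows this use of a model and measures its error on average over the queried pairs. Our lower bounds give the learner the true transition kernel, so they also apply to model-based methods.

## 4 Action-Limited Q-learning Method

Subsection 4.1 defines the operator, and Subsection 4.2 constructs a test for candidate value functions. Subsection 4.3 states the main results, and Subsection 4.4 summarizes the algorithm. All proofs are in the Appendix.

### 4.1 Action-Limited Bellman Operator

**Definition 1.** A *limit* is a nondecreasing probability density $\varphi$ on $[0,1]$ that is bounded by $M$ and is not almost everywhere constant. A policy $\pi(da|s)=w_\pi(s,a)\beta(da|s)$ is *limited* if, at each state,
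$$w_\pi(s,a)=\mathbb E[\varphi(U)\mid a]$$
for some coupling of $a\sim\beta(\cdot|s)$ with a uniform variable $U$. Define
$$Bf=\max_{\pi\text{ limited}}\pi f,\qquad K=PB,\qquad Tf=\bar r+\gamma Kf.$$

By the Hardy–Littlewood rearrangement inequality, the maximum is attained by taking $U$ to be the quantile rank of $f(s,a)$ under $\beta$, with ties broken at random. Call this policy $\pi_f$. There are two main examples.

- **Best of $M$.** For $\varphi(u)=Mu^{M-1}$, $Bf$ is the expected maximum of $f$ over $M$ behavior actions. This is the mean of the ILQ ceiling when the behavior model is exact.
- **Ratio cap.** For $\varphi(u)=M\mathbf 1\{u>1-1/M\}$, the limited policies are those with $\pi\le M\beta$.

The maps $B$ and $K$ are monotone and sublinear, and they commute with adding constants. Thus $T$ is a sup-norm contraction. Its fixed point $Q\in[0,H]$ is the optimal action-value function among limited policies. Put $V=BQ$ and $J_\varphi=\mathbb E_\nu V$.

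Sublinearity and the inequalities of Hölder and Jensen give, for $u\ge0$ and $p\ge1$,
$$|Bf-Bg|\le B|f-g|,\qquad \|Bu\|_p\le\|\varphi\|_{p'}\|u\|_p\le M\|u\|_p.\tag{2}$$
Here the norm of $\varphi$ refers to Lebesgue measure. Define
$$I_p=\|\varphi\|_{p'}^p,\qquad I_\infty=\exp\int_0^1\varphi\log\varphi .$$
The quantity $\log I_p$ is the Rényi divergence of order $p'$ of $\varphi$ from the uniform density. Hence $I_p$ is continuous and nonincreasing in $p$, with limit $I_\infty$. For the ratio cap, $I_p=M$. For best of $M$,
$$I_p=M^p\Big(\frac{p-1}{Mp-1}\Big)^{p-1},\qquad I_2=\frac{M^2}{2M-1},\qquad I_\infty=Me^{1/M-1}.$$

The competition between selection and mixing is already visible in least-squares iteration.

**Theorem 1 (Convergence).** Suppose the process is stationary, (1) holds, and $\theta=\gamma\lambda\sqrt{I_2}<1$. Let $\Pi$ be the $L^2(\mu)$ projection onto the span of finitely many bounded features, one of which is a nonzero constant. Then $f\leftarrow\Pi Tf$ converges in $L^2(\mu)$ to a unique fixed point $f_\infty$, and
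$$J_\varphi-J(\pi_{f_\infty})\le\frac{2H\sqrt{I_2}}{(1-\theta)^2}\,\|Q-\Pi Q\|_2 .$$

### 4.2 Level-Set Tests of Candidate Values

Let $\mathcal F$ be a finite class of $[0,H]$-valued functions. For a segment of length $k$ and a limited policy $\pi$, define the residual
$$R_f^\pi=\sum_{j=0}^{k-1}\gamma^j\Big(\prod_{i=1}^jw_\pi(x_i)\Big)\big(f(x_j)-r_j-\gamma (Bf)(s_{j+1})\big).$$
To test $f$ against $g$, put
$$Z_{f,g}=\begin{cases}R_f^{\pi_f},&f(x_0)\ge g(x_0),\\-R_f^{\pi_g},&\text{otherwise,}\end{cases}\qquad v_{f,g,t}=\big(|f(x_0)-g(x_0)|-t\big)_+ .$$
For $k=1$, $Z_{f,g}$ is a signed temporal-difference error and involves no importance weights.

Let $\mathbb E_n$ denote the average over $n$ independent segments. Fix $p\ge2$, $\delta\in(0,1)$ and a finite set $\mathcal G$ of levels. Set
$$\ell=\log(4|\mathcal F|^2|\mathcal G|/\delta),\qquad \eta=H(\ell/n)^{1/p}.$$
The estimator is
$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{g\in\mathcal F,\ t\in\mathcal G}\ \frac{\mathbb E_n[v_{f,g,t}^{p-1}Z_{f,g}]}{(\mathbb E_n v_{f,g,t}^p+\eta^p)^{1/p'}} .\tag{3}$$

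### 4.3 Theoretical Analysis

We begin with a condition that involves neither the rewards nor the function class.

**Definition 2.** Let $p\ge2$, $k\ge1$, $\theta\in[0,1)$ and $L\ge0$. The process is *$(p,k,\theta,L)$-stable* if
$$\gamma^k\|K^ku\|_p\le\theta\|u\|_p+L\|u\|_{p/2}\quad\text{for all }u\ge0.\tag{4}$$

Since $L$ may be large, contraction is required only for functions concentrated on rare sets. Write
$$A=\frac2{1-\theta}+\frac{LH}{(1-\theta)^2},\qquad m_k=kM^{k-1}.$$

**Theorem 2 (Action-value gap).** Assume (4) and $Q\in\mathcal F$, and assume stationarity if $k>1$. Take $\mathcal G=\{0,H/n,\dots,H\}$. If $L=0$, one may take $\mathcal G=\{0\}$ instead.

If $k=1$, the outcomes $(r,s')$ may be imagined by a fixed model whose total variation error, as a function of $x$, has $L^p(\mu)$ norm at most $\zeta$. For real data, $\zeta=0$.

With probability at least $1-\delta$,
$$\|\hat f-Q\|_p\le153\,AH\big(m_k(\ell/n)^{1/p}+\zeta\big)\tag{5}$$
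and
$$J_\varphi-J(\pi_{\hat f})\le\|V-V^{\pi_{\hat f}}\|_p\le3M(1+L)m_kA\,\|\hat f-Q\|_p .$$

For nonatomic $\mu$, the rate $n^{-1/p}$ cannot be improved even in regression, because a set of mass of order $1/n$ may be unseen. We next characterize when it is attainable. For a stationary process, put
$$N_k=\sup\{\|K^ku\|_p:\ u\ge0,\ \|u\|_p\le1\},\qquad\rho_p=\lim_{k\to\infty}N_k^{1/k}.$$
The sequence $N_k$ is submultiplicative, so the limit exists and equals $\inf_kN_k^{1/k}$. Let $Q[r]$ denote the fixed point for the reward function $r$.

**Theorem 3 (Spectral criterion).** Fix a stationary process, a limit, $\gamma$ and $p\ge2$. The following are equivalent.

- **(a)** $\gamma\rho_p<1$.
- **(b)** There is $C$ such that $\|Q[\mathbf 1_E]\|_p\le C\mu(E)^{1/p}$ for every measurable set $E$ of pairs.
- **(c)** There is $C$ with the following property. For every $n$ and any two $[0,1]$-valued reward functions, some estimator of $Q$ has $L^p$ error at most $Cn^{-1/p}$ with probability at least $3/4$ under each of them. The estimator knows $P$, $\beta$ and the two functions. It sees $n$ transitions, in independent segments of lengths fixed in advance.
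- **(d)** There are $C$ and $k$ with the following property. For every reward distribution, every finite $\mathcal F\ni Q$, and all $n$ and $\delta$, estimator (3) with $\mathcal G=\{0\}$ and $n$ segments of length $k$ has $L^p$ error at most $C(\ell/n)^{1/p}$ with probability at least $1-\delta$.

The constants in (d) can be bounded in terms of $p$, $\gamma$, $M$ and the constant in (b) or (c), independently of the state space.

Since $K\mathbf 1=\mathbf 1$, we always have $\rho_p\ge1$. The regression rate therefore holds at every discount factor exactly when $\rho_p=1$.

The constants in Theorem 3 can be very large. For explicit bounds from single transitions, fix $\lambda\in[0,1]$ and $\kappa\ge1$, and consider the condition
$$\|Pg\|_2\le\lambda\|g\|_2+\kappa\|g\|_1\quad\text{for all }g\ge0.\tag{6}$$
A stationary process satisfying (1) satisfies (6) with $\kappa=1$. Condition (6) also allows nonstationary data and slowly mixing processes.

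**Theorem 4 (Threshold).** Let $p\ge2$.

**(i)** Suppose $\theta=(\gamma^p\lambda^2I_p)^{1/p}<1$. Assume (6) and $Q\in\mathcal F$. Run (3) with $k=1$ and $\mathcal G=\{0,H/n,\dots,H\}$, on real or imagined transitions as in Theorem 2. With probability at least $1-\delta$,
$$J_\varphi-J(\pi_{\hat f})\le\frac{c\,\kappa^3M^4H^3}{(1-\theta)^4}\big((\ell/n)^{1/p}+\zeta\big),$$
where $c$ is an absolute constant.

**(ii)** Suppose $\gamma^p\lambda^2I_p>1$, and put $\sigma=\lambda^2-(\gamma^pI_p)^{-1}$. For each $n$, there are two reward functions and a stationary process satisfying (1), with continuous states and actions, for which the following holds. Any learner that sees $n$ transitions, each with marginal $\mu$, and returns a stationary policy $\hat\pi$ has
$$J_\varphi-J(\hat\pi)\ge\frac{c_\varphi\,\gamma\sigma}{H}\,n^{-1/p}$$
with probability at least $7/16$ under one of the rewards. Here $c_\varphi>0$ depends only on the limit. The learner may know $P$, $\beta$ and both reward functions. It may see whole trajectories, and $\hat\pi$ need not be limited.

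Fix a limit, $\lambda$, and a bound of at least two on $|\mathcal F|$. Let $n^*(\varepsilon)$ be the least number of independent real transitions with which a learner, given $\beta$ and $\mathcal F\ni Q$, returns a stationary policy satisfying $J_\varphi-J(\hat\pi)\le\varepsilon$ with probability at least $3/4$. The guarantee must hold for all stationary processes satisfying (1), on all state spaces.

**Corollary 1 (Minimax sample complexity).** For each fixed $\gamma$,
$$\lim_{\varepsilon\to0}\frac{\log n^*(\varepsilon)}{\log(1/\varepsilon)}=p^*:=\inf\{p\ge2:\ \gamma^p\lambda^2I_p<1\}.$$
As the horizon grows, there are two regimes.

- If $\lambda^2I_\infty<1$, then $n^*(\varepsilon)=\tilde O\big((H^3/\varepsilon)^{p}\log|\mathcal F|\big)$ for some $p$ independent of $\gamma$. If $\lambda^2I_2<1$, one can take $p=2$.
- If $\lambda^2I_\infty>1$, there is $c>0$ such that $n^*(c/H)\ge e^{cH}$ for all large $H$.

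The same statements hold for the larger class defined by (6), with $\kappa$ fixed.

For the ratio cap the threshold is $M\lambda^2=1$. It has the same form as the bound of Kesten and Stigum [1966] for branching processes.

### 4.4 The Algorithm

**Algorithm 1: Action-Limited Q-Selection**

*Input:* $n$ segments, the class $\mathcal F$, the policy $\beta$, the limit $\varphi$, and $p,\delta,\mathcal G$.

1. For all $f,g\in\mathcal F$, compute $Z_{f,g}$ on every segment.
2. For every $t\in\mathcal G$, compute the ratio in (3).
3. Select the candidate $\hat f$ whose largest ratio is smallest.
4. Return $\hat f$ and $\pi_{\hat f}$.

For best of $M$ with $k=1$, a sampler for $\beta$ is enough. One may replace $(Bf)(s')$ by the maximum of $f$ over $M$ fresh behavior actions, as in the ILQ ceiling. This preserves the conditional mean and the range of the residual, which are all that the proof uses.

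With imagined transitions, $\beta$ may be any proposal distribution, including one that produces OOD actions. Condition (4) or (6) must then hold for the true dynamics under that proposal.

## 5 Examples

### 5.1 Sampling Number $M$

Corollary 1 gives the following critical correlations for best of $M$. ILQ uses $M=10$.

| $M$ | 2 | 5 | 10 | 15 |
|---|---|---|---|---|
| Exponent 2 at every horizon for $\lambda$ below | 0.866 | 0.600 | 0.436 | 0.359 |
| Exponential in the horizon for $\lambda$ above | 0.908 | 0.667 | 0.496 | 0.412 |

These are worst-case thresholds. A process with high maximal correlation can still satisfy (6) with a small $\lambda$ and a larger $\kappa$.

### 5.2 Bounded Transition Densities

Suppose the action space is finite, $\beta(a|s)\ge1/M$, and $P(\cdot|x)\le\kappa\nu$, as in BVFT. Every policy then obeys the ratio cap, so $Q$ is the unrestricted optimum $Q^*$. Condition (6) holds with $\lambda=0$, and Theorem 4 gives exponent 2 under exact realizability.

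### 5.3 Smoothing Behavior Chains

The spreading of states may come entirely from the behavior policy. Let $P_\beta=\beta P$ be its transition operator on states.

**Corollary 2.** Suppose the process is stationary and, for some $j\ge1$ and $q\in[1,2)$, we have $\|P_\beta^jg\|_2\le C\|g\|_q$ for all $g$. Then, for every limit and every $\gamma$, the process is $(2,j+1,1/2,L)$-stable, where $L$ depends only on $C,q,j,M$. If $Q\in\mathcal F$, then $\tilde O(H^6\varepsilon^{-2}\log|\mathcal F|)$ segments of length $j+1$ suffice for return at least $J_\varphi-\varepsilon$ with high probability.

Nelson's inequality [Nelson, 1973] gives the hypothesis with $C=1$ and $q=1+c^2$ whenever $(s_0,s_j)$ is jointly Gaussian with largest canonical correlation $c<1$. The corollary therefore covers every stable linear-Gaussian behavior chain, with arbitrary rewards in $[0,1]$. The dynamics may be deterministic, with noise only in the behavior actions. In that case the density condition of BVFT fails.

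## 6 Conclusion

For a known behavior policy and a realizable finite class, whether an action limit suffices is a spectral question. Under stationarity, the regression rate is attainable exactly when $\gamma\rho_p<1$. Over processes with maximal correlation at most $\lambda$, the minimax exponent is explicit, and learning turns from polynomial to exponential at $\log(1/\lambda^2)$ nats of selection per step. Above that level, even a perfect dynamics model does not prevent exponential worst-case sample complexity.

## A Appendix

### A.1 Detailed Theoretical Analysis

#### Proof of Theorem 1 (Convergence)

Let $\Delta=f-g$ and $c=\mathbb E\Delta$. By (2),
$$\|Bf-Bg-c\|_2\le\sqrt{I_2}\,\mathrm{sd}(\Delta).$$
Stationarity and (1) then give
$$\mathrm{sd}(Tf-Tg)\le\theta\,\mathrm{sd}(\Delta),\qquad|\mathbb E(Tf-Tg)|\le\gamma|c|+\gamma\sqrt{I_2}\,\mathrm{sd}(\Delta).$$
The projection $\Pi$ preserves means and does not increase standard deviations. Thus $\Pi T$ is a contraction in the norm $|\mathbb E\Delta|+w\,\mathrm{sd}(\Delta)$ for large enough $w$. This proves convergence and uniqueness.

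Since $f_\infty-Q=\Pi(Tf_\infty-TQ)+(\Pi Q-Q)$,
$$\mathrm{sd}(f_\infty-Q)\le\|Q-\Pi Q\|_2/(1-\theta).$$
Put $\pi=\pi_{f_\infty}$ and $d=BQ-\pi Q$. For every constant $c$ we have $0\le d\le2B|f_\infty-Q-c|$. Hence $\|d\|_2\le2\sqrt{I_2}\,\mathrm{sd}(f_\infty-Q)$.

The loss $G=V-V^\pi$ satisfies $G=d+\gamma\pi PG$. By (1) and (2), $\gamma\|\pi PG-\mathbb EG\|_2\le\theta\,\mathrm{sd}(G)$. Therefore
$$\mathrm{sd}(G)\le\frac{\|d\|_2}{1-\theta},\qquad(1-\gamma)\mathbb EG\le\|d\|_2+\theta\,\mathrm{sd}(G)\le\frac{\|d\|_2}{1-\theta}.$$
Combining these bounds proves the theorem. ∎

The next lemma turns inequalities on level sets into a bound on the whole function.

**Lemma 1.** Assume (4). Let $u\ge0$ be bounded, let $e\ge0$, and suppose that
$$\|(u-t)_+\|_p\le\|(\gamma^kK^ku-t)_+\|_p+e\quad\text{for all }t\ge0.\tag{7}$$
Then $\|u\|_p\le Ae$. If $L=0$, it suffices that (7) hold at $t=0$.

*Proof.* If $L=0$, then (7) at $t=0$ gives $(1-\theta)\|u\|_p\le e$.

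In general we may assume $e>0$, since the case $e=0$ follows by taking a limit. Write $a(t)=\|(u-t)_+\|_p$. For $t>0$ put $t'=t/\gamma^k$, so that $t'-t\ge t/H$. Because $K$ is monotone and commutes with adding constants,
$$(\gamma^kK^ku-t)_+\le\gamma^kK^k(u-t')_+ .$$
The inequality $(z-d)_+\le z^2/(4d)$, valid for $z\ge0$ and $d>0$, gives
$$\|(u-t')_+\|_{p/2}\le\frac{Ha(t)^2}{4t}.$$
Apply (4) to $(u-t')_+$ and use $a(t')\le a(t)$. This yields
$$(1-\theta)a(t)\le\frac{LH\,a(t)^2}{4t}+e .$$

Let $a_0=2e/(1-\theta)$ and $t_0=LHe/(1-\theta)^2$. The last inequality shows that $a(t)=a_0$ is impossible for $t>t_0$. The function $a$ is continuous and vanishes for large $t$, so $a(t_0)\le a_0$. Hence $\|u\|_p\le t_0+a_0=Ae$. ∎

#### Proof of Theorem 2 (Action-value gap)

*Step 1: conditional means.* For real data,
$$\mathbb E[R_f^\pi\mid x_0]=\sum_{j<k}\gamma^j(P^\pi)^j(f-Tf).$$
In particular, $\mathbb E[Z_{Q,g}\mid x_0]=0$ for every $g$.

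Let $\Delta=f-Q$ and $u=|\Delta|$. From $\pi_Q\Delta\le Bf-BQ\le\pi_f\Delta$ we obtain
$$\Delta-\gamma P^{\pi_f}\Delta\ \le\ f-Tf\ \le\ \Delta-\gamma P^{\pi_Q}\Delta .$$
Use the left inequality in $R_f^{\pi_f}$ and the right one in $R_f^{\pi_Q}$. Both sums telescope. Since $|(P^\pi)^k\Delta|\le K^ku$ for every limited $\pi$,
$$\mathbb E[Z_{f,Q}\mid x_0]\ge u-\gamma^kK^ku.\tag{8}$$

For imagined data, $r+\gamma(Bf)(s')$ lies in $[0,H]$. Each conditional mean therefore changes by a function of $L^p$ norm at most $H\zeta$. In all cases $|Z_{f,g}|\le m_kH$.

*Step 2: concentration.* Fix $(f,g,t)$ and abbreviate $v=v_{f,g,t}$ and $Z=Z_{f,g}$. Put
$$a=\|v\|_p,\qquad D=a^p+\eta^p,\qquad\hat D=\mathbb E_nv^p+\eta^p .$$
For a variable with $|X|\le b$, Bernstein's inequality gives
$$|\mathbb E_nX-\mathbb EX|\le\sqrt{2\ell\,\mathbb EX^2/n}+4b\ell/(3n)$$
with probability at least $1-2e^{-\ell}$. Both $X=v^p$ and $X=v^{p-1}Z/m_k$ satisfy $|X|\le H^p$ and $\mathbb EX^2\le H^pa^p$, because $p\ge2$. Each therefore deviates from its mean by at most $\sqrt{2a^p\eta^p}+\frac43\eta^p$.

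We now use two elementary inequalities:
$$\sqrt{2a^p\eta^p}\le a^p/2+\eta^p,\qquad\sqrt{D\eta^p}\le\eta D^{1/p'}.$$
By a union bound, with probability at least $1-\delta$, all triples satisfy
$$D/6\le\hat D\le4D,\qquad\big|(\mathbb E_n-\mathbb E)[v^{p-1}Z]\big|\le3m_k\eta D^{1/p'}.\tag{9}$$

*Step 3: the selected function.* Let $e_0=3m_k\eta+H\zeta$. By Step 1, (9) and Hölder's inequality, the objective in (3) is at most $6e_0$ at $f=Q$. It is therefore at most $6e_0$ at $\hat f$.

Take $f=\hat f$, $g=Q$ and $u=|\hat f-Q|$. For each $t\in\mathcal G$, (8) and (9) give
$$\mathbb E\big[v^{p-1}(u-\gamma^kK^ku)\big]\le25e_0D^{1/p'}.$$
Where $v>0$, we have $u-\gamma^kK^ku\ge v-(\gamma^kK^ku-t)_+$. By Hölder's inequality, the left side is at least
$$a^p-a^{p-1}\|(\gamma^kK^ku-t)_+\|_p .$$
If $a\ge\eta$, then $D^{1/p'}\le2a^{p-1}$, and (7) follows at level $t$ with $e=50e_0$. If $a<\eta$, the same inequality is trivial.

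For the full grid, round any $t\in[0,H]$ up to a grid point. This lowers the left side of (7) by at most $H/n\le e_0$ and does not raise the right side. For $t>H$ the left side is zero. Thus (7) holds for all $t$ with $e=51e_0$. Lemma 1 now gives (5) for either choice of $\mathcal G$.

*Step 4: the policy.* Put $\pi=\pi_{\hat f}$ and $G=Q-Q^\pi\ge0$. Since $BQ-\pi Q\le2Bu$, we have $G\le2\gamma Ku+\gamma KG$. Iterating,
$$G\le2\sum_{j=1}^k\gamma^jK^ju+\gamma^kK^kG .$$
For $j<k$, stationarity and (2) give $\|K^ju\|_p\le M^j\|u\|_p$. For $j=k$, (4) gives $\gamma^k\|K^ku\|_p\le(1+L)\|u\|_p$. Hence $G$ satisfies (7) with $e=2(1+L)m_k\|u\|_p$, and Lemma 1 gives $\|G\|_p\le Ae$.

Finally, $0\le V-V^\pi\le2Bu+BG$. The policy bound follows from (2) and $A\ge2$. ∎

#### Proof of Theorem 3 (Spectral criterion)

**(a) implies (d).** Choose $k$ with $\gamma^kN_k\le1/2$. Apply Theorem 2 with $\theta=1/2$ and $L=0$.

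**(d) implies (c).** Let $\mathcal F$ consist of the two possible fixed points. Take $\delta=1/4$ and use $\lfloor n/k\rfloor$ segments. For $n<k$, use the trivial error bound $H$ and enlarge $C$.

**(c) implies (b).** Suppose $0<\mu(E)\le1/4$. Use the rewards $0$ and $\mathbf 1_E$, and set
$$n=\lfloor1/(4\mu(E))\rfloor\ge1/(8\mu(E)).$$
Couple the two experiments so that they share states, actions and the estimator's randomness. Their data agree with probability at least $3/4$. With positive probability, the data agree and the estimator succeeds in both experiments. Since $Q[0]=0$,
$$\|Q[\mathbf 1_E]\|_p\le2Cn^{-1/p}\le2C(8\mu(E))^{1/p}.$$
If $\mu(E)=0$, let $n\to\infty$ in the same argument. If $\mu(E)>1/4$, use $Q[\mathbf 1_E]\le H$.

**(b) implies (a).** We first extend (b) from sets to functions, at a cost that is sublinear in the number of steps. We then remove that cost by iteration.

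Fix $k$. Define $W_0u=u$ and $W_iu=u+\gamma KW_{i-1}u$, and let $W=W_k$. On nonnegative functions, $W$ is monotone and sublinear. It satisfies
$$W\mathbf 1\le H,\qquad\|Wu\|_1\le(k+1)M^k\|u\|_1,\qquad\|W\mathbf 1_E\|_p\le C\mu(E)^{1/p}.$$
The last bound holds because $W\mathbf 1_E\le Q[\mathbf 1_E]$.

*Step 1: from sets to functions.* Let $d$ be the least integer with $R:=2^d\ge8H(k+1)M^k$. Then $d=O(k)$. For $u\ge0$ and $b\in\mathbb Z$, put
$$u_b=u\mathbf 1\{R^b<u\le R^{b+2}\},\qquad\tilde u_b=u\mathbf 1\{u>R^{b+2}\}.$$
Since $u\le R^b+u_b+\tilde u_b$, we have $Wu\le HR^b+Wu_b+W\tilde u_b$. On the set $\{2HR^b<Wu\le2HR^{b+1}\}$, it follows that
$$Wu\le2Wu_b+\min\{2HR^{b+1},\,2W\tilde u_b\}.$$
These sets partition $\{Wu>0\}$, so
$$\|Wu\|_p\le2\Big(\sum_b\|Wu_b\|_p^p\Big)^{1/p}+\Big(\sum_b2(2HR^{b+1})^{p-1}\|W\tilde u_b\|_1\Big)^{1/p}.\tag{10}$$

Summing a geometric series bounds the second sum by
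$$2(k+1)M^k\,\mathbb E\Big[u\sum_{b:\,R^{b+2}<u}(2HR^{b+1})^{p-1}\Big]\le4(k+1)M^k\Big(\frac{2H}R\Big)^{p-1}\|u\|_p^p\le\|u\|_p^p .$$

For the first sum, the support of $u_b$ is a union of $2d$ sets of the form $E_i=\{2^i<u\le2^{i+1}\}$. Sublinearity and Hölder's inequality give
$$\|Wu_b\|_p\le C\sum_i2^{i+1}\mu(E_i)^{1/p}\le2C(2d)^{1-1/p}\|u_b\|_p .$$
Also, $\sum_b\|u_b\|_p^p=2\|u\|_p^p$. Substituting into (10),
$$\|Wu\|_p\le(8Cd^{1-1/p}+1)\|u\|_p .\tag{11}$$

*Step 2: iteration.* Fix $u\ge0$. Generate $x_0,\dots,x_k$ by using the policy $\pi_{K^{k-i}u}$ at each time $i\ge1$. Then $\mathbb E[u(x_k)\mid x_0]=K^ku(x_0)$. These policies are limited, so for every $h\ge0$ and $i\le k$,
$$(Wh)(x_i)\ge\sum_{l=i}^k\gamma^{l-i}\,\mathbb E[h(x_l)\mid x_i].$$
Applying this $j$ times gives
$$(W^ju)(x_0)\ge\sum_{0\le i_1\le\dots\le i_j\le k}\gamma^{i_j}\,\mathbb E[u(x_{i_j})\mid x_0]\ge\binom{k+j-1}{j-1}\gamma^kK^ku(x_0).$$
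The last inequality keeps only the terms with $i_j=k$.

Take $j=\lfloor p\rfloor+1$. By (11), as $k\to\infty$,
$$\gamma^kN_k\le\frac{(j-1)!\,(8Cd^{1-1/p}+1)^j}{k^{j-1}}=O(k^{1-j/p})\longrightarrow0 .$$
Thus $\gamma^kN_k\le1/2$ for some $k$ depending only on $C,p,\gamma,M$. This proves (a), together with the claim about constants. ∎

#### Proof of Theorem 4 (Threshold)

**Part (i).** For $g\ge0$, Jensen's inequality gives $(Pg)^{p/2}\le P(g^{p/2})$. Apply (6) to $g^{p/2}$ and raise the result to the power $2/p\le1$:
$$\|Pg\|_p\le\lambda^{2/p}\|g\|_p+\kappa^{2/p}\|g\|_{p/2}.$$
Now take $g=Bu$ and use (2). The process is $(p,1,\theta,\kappa M)$-stable, with $A\le3\kappa MH/(1-\theta)^2$. Theorem 2 gives the claim.

**Part (ii).** We build a rarely visited corridor that selection can climb, and we feed it from a hub to keep the correlation small.

*Step 1: the corridor.* Actions lie in $[0,1]$, and $\beta$ is uniform. Put
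$$z=\int_0^1\varphi^{p'}\ge1,\qquad h(a)=\frac{\varphi(a)^{p'-1}}{\gamma z},\qquad\alpha=\frac1{\gamma^pI_p}.$$
Since $(p'-1)p=p'$ and $I_p=z^{p-1}$,
$$\gamma\int_0^1\varphi h=1,\qquad\int_0^1h^p=\alpha,\qquad0\le h\le M/\gamma .\tag{12}$$
Recall that $\sigma=\lambda^2-\alpha>0$. Set
$$\omega=\alpha+\sigma/2,\qquad\tau=\sigma/8,\qquad y_0=(2n)^{-1/p}.$$

The states are a hub $o$, a goal $\star$, and the corridor $[y_0,1)$. Action $a$ at a corridor state $y$ leads to

- the state $yh(a)$, if this lies in the corridor;
- the goal, if $yh(a)\ge1$;
- the hub, if $yh(a)<y_0$.

The goal always leads to the hub.

*Step 2: the stationary law.* Let $\Gamma$ be the behavior kernel on non-hub states, killed on reaching the hub. Let $\xi_t$ be the subprobability measure obtained after $t$ steps of $\Gamma$ from $y_0$.

Survival for $t$ steps requires $\prod_{i<t}h(a_i)\ge1$. Being at the goal at time $t$ requires $\prod_{i<t}h(a_i)\ge1/y_0$. By (12) and Markov's inequality, $\xi_t$ has mass at most $\alpha^t$, and $\xi_t(\star)\le y_0^p\alpha^t$.

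The measure $\xi=\sum_{t\ge0}\omega^{-t}\xi_t$ is therefore finite. It has mass at least one and satisfies
$$\xi\Gamma\le\omega\xi,\qquad\xi(\star)\le2y_0^p/\sigma .$$
Rescale $\xi$ to a measure $\nu_1$ of mass $\tau$. Let $\nu$ equal $\nu_1$ off the hub, with mass $1-\tau$ at the hub.

From the hub, every action moves to the non-hub states according to the subprobability measure $(\nu_1-\nu_1\Gamma)/(1-\tau)$, and otherwise stays at the hub. The total flow into non-hub states is then $\nu_1$, so $\nu$ is stationary. Moreover,
$$\nu(\star)\le2\tau y_0^p/\sigma=1/(8n).\tag{13}$$

*Step 3: maximal correlation.* After subtracting a constant, assume $g(o)=0$. Transitions from non-hub pairs are deterministic, so they contribute
$$\int g^2\,d(\nu_1\Gamma)\le\omega\|g\|_2^2$$
to $\|Pg\|_2^2$. By the Cauchy–Schwarz inequality, the hub contributes at most $\tau\|g\|_2^2/(1-\tau)$. The same inequality gives $\mathrm{sd}(g)^2\ge(1-\tau)\|g\|_2^2$. Hence
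$$\mathrm{sd}(Pg)^2\le\frac{\omega+\tau/(1-\tau)}{1-\tau}\,\mathrm{sd}(g)^2\le\lambda^2\,\mathrm{sd}(g)^2 .$$
The last step uses $\tau/(1-\tau)+\tau\lambda^2\le3\tau\le\lambda^2-\omega$. This proves (1).

*Step 4: the rewards.* The reward is $1/2$ away from the goal. At the goal, the two reward functions are
$$r_\pm(\star,a)=\tfrac12\pm\tfrac12\,\mathrm{sign}(a-\tfrac12).$$
Every stationary policy satisfies $J_+(\pi)+J_-(\pi)=H$.

Put $b=\int_0^1\varphi(a)\,\mathrm{sign}(a-\frac12)\,da$. This is positive because $\varphi$ is nondecreasing and nonconstant. Consider the limited policy with action density $\varphi(a)$ at every state, except that under $r_-$ it uses $\varphi(1-a)$ at the goal. Each visit to the goal earns an expected reward of $1/2+b/2$.

Start this policy at a corridor state $y$, and let $Y_t=y\prod_{i<t}h(a_i)$. Let $\mathsf t\ge1$ be the time at which it leaves the corridor. By (12), $\gamma^tY_t$ stopped at $\mathsf t$ is a bounded martingale. It tends to zero on paths that never leave. Therefore
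$$y\le\gamma y_0+\frac M\gamma\,\mathbb E\big[\gamma^{\mathsf t};\ \text{exit at }\star\big].$$
Since $y\ge y_0$, this expectation is at least $\gamma y_0/(MH)$. A start at the goal gives discounted visit weight at least one, which is larger. Non-hub states have total mass $\tau$, so under either reward
$$J_\varphi\ge\frac H2+\frac{b\tau\gamma y_0}{2MH}\ge\frac H2+\frac{b\gamma\sigma}{32MH}\,n^{-1/p}.$$

*Step 5: indistinguishability.* Couple the two experiments so that they share states, actions and the learner's randomness. By (13), with probability at least $7/8$ no observed transition starts at the goal. The learner then returns the same policy in both experiments, and its return is at most $H/2$ in at least one of them. The two failure probabilities thus sum to at least $7/8$. This proves the claim with $c_\varphi=b/(32M)$. ∎

#### Proof of Corollary 1

Theorem 4(i) applies to every $p>p^*$ and gives $n^*(\varepsilon)=\tilde O(\varepsilon^{-p})$ at fixed $\gamma$.

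If $p^*>2$, then $\gamma^p\lambda^2I_p>1$ for every $p\in[2,p^*)$, since this expression is strictly decreasing in $p$. Apply Theorem 4(ii), with $\mathcal F$ consisting of the two fixed points. It gives $n^*(\varepsilon)=\Omega(\varepsilon^{-p})$.

The exponent is also always at least 2. Take one state, uniform actions, and Bernoulli rewards with means $\frac12\pm d\,\mathrm{sign}(a-\frac12)$, where $d\le1/4$. Then $J_\varphi=H/2+Hbd$ under both signs, while $J_+(\pi)+J_-(\pi)=H$. The KL divergence is $O(d^2)$ per sample. Taking $d=2\varepsilon/(Hb)$, Pinsker's inequality gives $n^*(\varepsilon)=\Omega(\varepsilon^{-2})$. This proves the limit formula.

If $\lambda^2I_\infty<1$, choose $p\ge2$ with $\lambda^2I_p<1$. Then $\theta\le(\lambda^2I_p)^{1/p}<1$ uniformly in $\gamma$, and Theorem 4(i) gives the polynomial bound.

If $\lambda^2I_\infty>1$, put
$$p=\frac{\log(\lambda^2I_\infty)}{2\log(1/\gamma)}=\Theta(H).$$
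For large $H$ we have $p\ge2$. Since $I_p\ge I_\infty$,
$$\sigma\ge\lambda^2\big(1-(\lambda^2I_\infty)^{-1/2}\big)>0$$
uniformly in $\gamma$. For every $n\le2^p$, Theorem 4(ii) gives a loss of $\Omega(1/H)$ with probability at least $7/16$.

The upper bounds use only (6), and the hard instances satisfy (1). The conclusions therefore hold for both classes. ∎

#### Proof of Corollary 2

For $u\ge0$ we have $Bu\le M\beta u$. Hence $K^{j+1}u\le M^{j+1}PP_\beta^j\beta u$. Stationarity, the hypothesis and Jensen's inequality give
$$\|K^{j+1}u\|_2\le CM^{j+1}\|u\|_q .$$
By Hölder's inequality, $\|u\|_q\le\|u\|_2^{\alpha}\|u\|_1^{1-\alpha}$ with $\alpha=2-2/q<1$. Young's inequality then bounds the right side by $\frac12\|u\|_2+L\|u\|_1$, where $L$ depends only on $C,q,j,M$. Apply Theorem 2 with $A=O(H)$. ∎

### A.2 Limitations of Theoretical Results

The behavior policy is known, or can be sampled exactly in the one-step best-of-$M$ case. Errors in a learned behavior model are not analyzed. The statistical upper bounds assume exact realizability of the limited value function and independent segments. Theorem 1 allows approximation error but concerns population regression.

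Theorem 3 characterizes value estimation for each process, with constants that may be exponential or worse in the horizon. For policy learning, Corollary 1 is a worst-case statement over a class of processes. It is sharp in the exponent of $1/\varepsilon$ and in the location of the threshold. The polynomial factors in $H$, $M$ and $\kappa$ are not claimed to be optimal.

### A.3 Computational Cost

Algorithm 1 uses $O(|\mathcal F|^2|\mathcal G|nk)$ arithmetic operations and evaluations of $f$, $Bf$ and $w_{\pi_f}$. Whether the exponent $p^*$ can be attained using only a regression oracle remains open.
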